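\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\u{{\bf u}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\e{{\bf e}}
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\calS{{\cal S}}
\def\W{{\cal W}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\lp{\left(}
\def\rp{\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Flattening of lifted bilinear comparisons and a product formula for Gaussian tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The fully bilinear comparison of \cite{Sto16} interpolates between a bilinear Gaussian process and a decoupled one. Simulations in \cite{Sto16} show that lifting flattens the interpolating curve. We ask how flat it becomes. For finite sets $\calX,\calY$ of unit vectors, nesting exponent $0<s\leq 1$, and lifting exponent $0<c_3<1$, we show that the two ends of the lifted curve are within a factor $e^{Cw(\calX)w(\calY)}$ at every temperature. Here $w$ is the Gaussian width, and the order of the exponent is optimal for large widths. In the Slepian max case, for any two compact sets of finite width in Hilbert space, the factor drops to at most $2+o(1)$ as the lifting parameter grows. It tends to $1$ if one set has no antipodal pair of longest vectors, and to $2$ if both sets are symmetric. In these two cases we obtain the exact tail asymptotics of the supremum of a Gaussian field with product covariance, in terms of the tails of its two factors, with no regularity beyond boundedness. More generally, two bounded centered Gaussian processes with equal variances have asymptotically equal supremum tails if their covariances differ by at most a constant times the fourth power of the smaller canonical distance. The power four cannot be lowered. Both flattening statements fail in the Gordon minmax case.

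\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; comparison principles; lifting; Gaussian extremes}.

\section{Introduction}
\label{sec:intro}

This paper is about the amount that is lost in a Gaussian comparison. The principles of Slepian \cite{Slep62} and Gordon \cite{Gordon85} (see also \cite{Chevet78,Kahane86}) replace the bilinear process $\y^TG\x$, $\x\in\calX$, $\y\in\calY$, by two linear ones. Stojnic \cite{Sto16} obtained both replacements from one monotone interpolation and then lifted it. At zero temperature, lifting means comparing exponential moments of some order $c$ instead of means. In his simulations the lifted curve is visibly flatter than the original one, and he calls this the flattening effect. We ask whether this is a law. Does it hold for all sets, how large must $c$ be, and how flat does the curve finally become?

Later work on multilevel lifting \cite{Sto23} and on nonconvex spin glasses (e.g. \cite{Mourrat21,Interp26}) concerns the leading order of the free energy as the dimensions grow. The general error bounds for Gaussian comparisons in \cite{LiShao02,Chatterjee05,CCK15} depend on the number of points. Mourtada \cite{Mourtada23} determines the logarithm of the relevant exponential moment, the Wills functional, for arbitrary sets up to constant factors. Our question is about the difference of two such logarithms, each of which can grow linearly in $c$. We show that, on the Slepian side and for unit vectors, this difference is at most $Cw(\calX)w(\calY)$ for all $c$. It tends to zero with growing $c$ unless both sets contain antipodal pairs.

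The last statement belongs to the theory of Gaussian extremes, where the closest earlier results are found. Exact tails of suprema are known when the correlation has a power law structure near the diagonal \cite{Pickands69,Piterbarg96}, and in that setting the Pickands constants of separate coordinates multiply. For smooth fields, Piterbarg's comparison method \cite{Piterbarg96} and the Euler characteristic approximation \cite{TTA05} show that the tail is determined by the induced Riemannian metric. For general bounded processes there are entropy bounds \cite{Samorodnitsky91}, a criterion for the tail to match that of a single Gaussian \cite{Talagrand88}, and a theorem of Lifshits \cite{Lifshits94} that expresses the tail through the exponential moment. We prove
\begin{equation}\label{eq:intro}
\mP\Big(\sup_{\calX\times\calY}\y^TG\x>v\Big)\sim e^{-\alpha(\calX)\alpha(\calY)}\,
\frac{\mP(\sup_{\calX}\g^T\x>v)\,\mP(\sup_{\calY}\g^T\y>v)}{\bar\Phi(v)},\qquad v\rightarrow\infty,
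\end{equation}
for all compact sets of finite width and largest norm one in Hilbert space, provided one of them has no antipodal pair of unit vectors. Here $\g$ is standard Gaussian, $\bar\Phi$ is the standard normal tail, and $\alpha$ is a local width that vanishes for sample continuous processes. If both sets are symmetric, the right side has to be halved. Neither local stationarity nor a H\"older condition is assumed, and the two tails on the right need not have a known asymptotic form. To our knowledge, neither (\ref{eq:intro}) nor the comparison principle behind it was available in this generality.

The presentation has two parts: 1) a reverse comparison that is uniform in $c$, together with its optimality and its failure on the Gordon side; and 2) the regime $c\rightarrow\infty$, where the same estimates become exact and give (\ref{eq:intro}).

\section{A uniform reverse comparison}
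\label{sec:unif}

Let $\calX\subset\mR^n$ and $\calY\subset\mR^m$ be finite, and let $G$, $u^{(4)}$, $\u^{(2)}$, $\h$ have independent standard normal entries. All norms are Euclidean. The process and the lifted function of \cite{Sto16} are
\begin{eqnarray}
H_t(\x,\y)&=&\sqrt{t}\lp\y^TG\x+\|\x\|\|\y\|u^{(4)}\rp+\sqrt{1-t}\lp\|\x\|\y^T\u^{(2)}+\|\y\|\h^T\x\rp,\label{eq:H}\\
\psi_*(t)&=&\mE\Big(\sum_{\x\in\calX}\Big(\sum_{\y\in\calY}e^{\beta H_t(\x,\y)}\Big)^s\Big)^{c_3},\qquad 0\leq t\leq 1.\label{eq:psi}
\end{eqnarray}
We set $c=\beta|s|c_3$. The adjusted curve plotted in \cite{Sto16} falls in total by $\frac{1}{c\sqrt n}\log(\psi_*(0)/\psi_*(1))$, so this ratio is the quantity to study.

Throughout, $\g$ is a standard Gaussian vector of the appropriate dimension, $\varphi$ is its density, and $w(A)=\mE\sup_{\z\in A}\g^T\z$. We can write $H_t=\g^T\z_t$ with
\[
\z_t(\x,\y)=\lp\sqrt t\,\x\otimes\y,\ \sqrt t\,\|\x\|\|\y\|,\ \sqrt{1-t}\,\|\x\|\y,\ \sqrt{1-t}\,\|\y\|\x\rp .
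\]
For nonzero vectors put $r=\|\x\|\|\y\|$, $r'=\|\x'\|\|\y'\|$, $\theta_X=1-\frac{\x^T\x'}{\|\x\|\|\x'\|}$, and $\theta_Y=1-\frac{\y^T\y'}{\|\y\|\|\y'\|}$. Then
\begin{equation}\label{eq:dist}
\|\z_t(\x,\y)\|^2=2r^2,\qquad
\tfrac12\|\z_t(\x,\y)-\z_t(\x',\y')\|^2=(r-r')^2+rr'(\theta_X+\theta_Y-t\theta_X\theta_Y).
\end{equation}

Our estimates concern a general finite family $\z=(\z_i)$ of vectors with real weights $\ell=(\ell_i)$. We write $w(\z)$ for its width and set
\begin{equation}\label{eq:W}
F_i=\ell_i+\g^T\z_i-\tfrac12\|\z_i\|^2,\qquad F=\max_iF_i,\qquad
\W(\z,\ell)=\mE e^F=\int\max_i e^{\ell_i}\varphi(\g-\z_i)\,d\g .
\end{equation}
This is a weighted Wills functional. It is invariant under rigid motions of the family, it is increasing and subadditive in the index set, and it is at least $e^{\max\ell_i}$. We use the following known facts.
\begin{itemize}
\item The McMullen--Tsirelson--Vitale bound \cite{Vitale96}:
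\begin{equation}\label{eq:vitale}
\W(\z,0)\leq e^{w(\z)}.
\end{equation}
\item The Sudakov--Fernique inequality \cite{LedTal91}: a contraction does not increase $w$.
\item Sudakov's minoration \cite{LedTal91}: a set $A$ can be covered by at most $e^{C_0w(A)^2/\delta^2}$ sets of diameter at most $\delta$, with $C_0$ absolute.
\item The logarithmic Sobolev inequality \cite{Gross75}: $\mE Fe^F-\mE e^F\log\mE e^F\leq\frac12\mE\|\nabla F\|^2e^F$ for Lipschitz $F$.
\end{itemize}

For the rest of this section all vectors of $\calX$ and $\calY$ have norm one. If $0<s\leq1$ and $0<c_3<1$, the classical Gumbel and stable representations reduce (\ref{eq:psi}) to (\ref{eq:W}). Let $E,E_{\x\y}$ be standard exponentials and let $S,S_\x$ be positive with $\mE e^{-uS}=e^{-u^s}$, all independent. For positive numbers $b_{\x\y}$,
\[
\max_{\x,\y}\frac{S_\x b_{\x\y}}{E_{\x\y}}\ \stackrel{d}{=}\ \frac1E\sum_{\x,\y}S_\x b_{\x\y}\ \stackrel{d}{=}\ \frac SE\Big(\sum_\x\Big(\sum_\y b_{\x\y}\Big)^s\Big)^{1/s}.
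\]
Take $b_{\x\y}=e^{\beta H_t(\x,\y)}$ and moments of order $sc_3$, which are finite because $sc_3<s\leq 1$. This gives
\begin{equation}\label{eq:gumbel}
\psi_*(t)=\frac{e^{c^2}}{\mE(S/E)^{sc_3}}\ \mE_\ell\,\W(c\z_t,\ell),\qquad \ell_{\x\y}=sc_3\log\frac{S_\x}{E_{\x\y}}.
\end{equation}
It therefore suffices to control $\W(c\z_t,\ell)$ uniformly in $\ell$.

\subsection{Computing and bounding $\frac{d\W}{dt}$}
\label{sec:der}

Consider a general family as in (\ref{eq:W}) and abbreviate $\W=\W(\z,\ell)$. Among indices that share a vector we keep one of largest weight. The maximizing index, denoted by $*$, is then almost surely unique. Let $V_i=\{\g:F_i=F\}$. If the polyhedra $V_i$ and $V_j$ both have interior points, we call $V_i\cap V_j$ a wall and put
\[
\omega_{ij}=\frac{1}{\|\z_i-\z_j\|}\int_{V_i\cap V_j}e^F\varphi ,
\]
where the integral is with respect to hypersurface measure. Otherwise $\omega_{ij}=0$. On $V_i$ we have $\nabla(e^F\varphi)=-(\g-\z_i)e^F\varphi$, and the outer normal of $V_i$ on $V_i\cap V_j$ points along $\z_j-\z_i$. For any vectors ${\bf b}_i$, the divergence theorem on each cell gives
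\begin{equation}\label{eq:ibp}
\mE\,{\bf b}_*^T(\g-\z_*)e^F=\sum_{i<j}\omega_{ij}({\bf b}_i-{\bf b}_j)^T(\z_i-\z_j).
\end{equation}
Write $\gamma_{ij}=\frac12\|\z_i-\z_j\|^2$, and $\gamma^P_{ij}=\frac12\|P\z_i-P\z_j\|^2$ for an orthogonal projection $P$. Along a path of the form $\z_i=(\sqrt{1-t}\,\z_i^{(0)},\sqrt t\,\z_i^{(1)})$ with fixed weights, $\W$ is continuous on $[0,1]$. On $(0,1)$ we differentiate under the expectation and apply (\ref{eq:ibp}) with ${\bf b}_i=d\z_i/dt$ to obtain
\begin{equation}\label{eq:der}
\frac{d\W}{dt}=\sum_{i<j}\omega_{ij}\frac{d\gamma_{ij}}{dt}.
\end{equation}
This is the zero temperature form of the derivative computed in \cite{Sto16}. Wall formulas of this type are classical, see \cite{Plackett54,Csikos98}. For the family $c\z_t$ the factor $d\gamma_{ij}/dt$ is a product of two squared distances. We therefore need the first two moments of $\gamma$ under $\omega$.

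\subsubsection{Bounding $\sum\omega_{ij}\gamma^P_{ij}$}

By (\ref{eq:ibp}) with ${\bf b}_i=P\z_i$,
\begin{equation}\label{eq:J}
J_P(F)\triangleq\mE\,(P\z_*)^T(P\g-P\z_*)e^F=2\sum_{i<j}\omega_{ij}\gamma^P_{ij}.
\end{equation}
Suppose first that $P$ is the identity. We have $\z_*^T(\g-\z_*)=F-\ell_*-\frac12\|\z_*\|^2$ and $\nabla F=\z_*$. Apply the logarithmic Sobolev inequality, then Jensen's inequality under the density $e^F/\W$, and then (\ref{eq:vitale}):
\[
J_P(F)\leq\mE\,e^F\log(\W e^{-\ell_*})\leq\W\log\mE e^{F-\ell_*}\leq\W\log\W(\z,0)\leq w(\z)\W .
\]
For a general $P$, condition on $\g-P\g$. As a function of $P\g$, $F$ then has the form (\ref{eq:W}) for the family $P\z$ with new weights. The last bound holds for all weights, so after averaging we find
\begin{equation}\label{eq:first}
\sum_{i<j}\omega_{ij}\gamma^P_{ij}=\tfrac12J_P(F)\leq\tfrac12w(P\z)\W .
\end{equation}

\subsubsection{Bounding $\sum\omega_{ij}\gamma^P_{ij}\gamma_{ij}$}

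We next show that walls between distant points are light. As in the double sum method \cite{Pickands69}, we use that an average of two distant points has reduced variance. We choose an unbalanced average, because the maximum over such averages still has a crease along each of the walls in question.

Fix $R>0$ such that some pair has $\gamma_{ij}\geq R$, and let
\[
\tilde F=\max_{(i,j):\,\gamma_{ij}\geq R}\lp\tfrac23F_i+\tfrac13F_j\rp\leq F,
\]
where the pairs are ordered. This function has the form (\ref{eq:W}), with
\[
\tilde\z_{ij}=\tfrac23\z_i+\tfrac13\z_j,\qquad \tilde\ell_{ij}=\tfrac23\ell_i+\tfrac13\ell_j-\tfrac29\gamma_{ij}.
\]
By (\ref{eq:J}), $J_P(F)$ is the integral of $\Delta\|P\nu\|^2e^F\varphi$ over the walls of $F$, where $\nu$ is the unit normal and $\Delta$ is the length of the jump of $\nabla F$. The same description applies to $\tilde F$.

Take a point on a wall $V_i\cap V_j$ with $\gamma_{ij}\geq R$. There $\tilde F=F$, and both $\tilde\z_{ij}$ and $\tilde\z_{ji}$ are subgradients of $\tilde F$. They differ by $(\z_i-\z_j)/3$. Apart from a set of hypersurface measure zero, such a point thus lies inside a wall of $\tilde F$, where the subdifferential is the segment between the two gradients. That wall has the same normal and a jump at least one third as long. Hence, using (\ref{eq:first}) for $\tilde F$ and the fact that $P\tilde\z$ lies in the convex hull of $P\z$,
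\begin{equation}\label{eq:far}
\sum_{i<j:\,\gamma_{ij}\geq R}\omega_{ij}\gamma_{ij}^P\leq\tfrac32J_P(\tilde F)\leq\tfrac32w(P\z)\,\mE e^{\tilde F}.
\end{equation}
Now suppose that $\z$ is covered by $K$ subfamilies of width at most $b$, and that $B\geq0$ satisfies
\begin{equation}\label{eq:B}
K^2e^{b+\max\ell_i}\leq e^B\W .
\end{equation}
Then $\tilde\z$ is covered by $K^2$ subfamilies of width at most $b$, so (\ref{eq:vitale}) gives $\mE e^{\tilde F}\leq e^{B-2R/9}\W$. Integrating the smaller of the bounds (\ref{eq:first}) and (\ref{eq:far}) over $R$ yields
\begin{equation}\label{eq:second}
\sum_{i<j}\omega_{ij}\gamma^P_{ij}\gamma_{ij}\leq\tfrac12w(P\z)\W\int_0^\infty\min\lp1,3e^{B-2R/9}\rp dR\leq\tfrac94(B+3)\,w(P\z)\W .
\end{equation}
The choice $K=1$, $B=b=w(\z)$ is always allowed, and we use it when $w(\z)\geq1$. When $w(\z)\leq1$ we use (\ref{eq:first}) instead. Indeed, the pair $\{\z_i,\z_j\}$ has width $\sqrt{\gamma_{ij}/\pi}$, so $\gamma_{ij}\leq\pi w(\z)^2\leq \pi w(\z)$. In both cases
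\begin{equation}\label{eq:second2}
\sum_{i<j}\omega_{ij}\gamma^P_{ij}\gamma_{ij}\leq9\,w(P\z)\,w(\z)\,\W .
\end{equation}

\subsubsection{Assembling the estimates}
\label{sec:assemble}

We return to $\W_t=\W(c\z_t,\ell)$ with arbitrary weights. The two sets now play symmetric roles, so assume $w(\calX)\leq w(\calY)$. By (\ref{eq:dist}), $d\gamma/dt=-c^2\theta_X\theta_Y\leq 0$ for every pair, and $\W_t$ is nonincreasing.

Suppose first that $\calX$ has diameter at most one. Then $\theta_X\leq\frac12$ and $\gamma\geq c^2\theta_Y/2$. Let $P$ project onto the last block of $\z_t$. We have
\[
\gamma^P=c^2(1-t)\theta_X,\qquad w(cP\z_t)=c\sqrt{1-t}\,w(\calX),\qquad w(c\z_t)\leq w(c\z_0)\leq2c\,w(\calY).
\]
From (\ref{eq:der}) and (\ref{eq:second2}),
\[
-\frac{d\log\W_t}{dt}\leq\frac{2}{c^2(1-t)\W_t}\sum_{i<j}\omega_{ij}\gamma^P_{ij}\gamma_{ij}\leq\frac{36\,w(\calX)w(\calY)}{\sqrt{1-t}}.
\]
The parameter $c$ has cancelled, and $\W_0\leq e^{72w(\calX)w(\calY)}\W_1$. A general $\calX$ splits into at most $e^{C_0w(\calX)^2}\leq e^{C_0w(\calX)w(\calY)}$ parts of diameter at most one. Subadditivity of $\W_0$ and monotonicity of $\W_1$ in the index set then give
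\begin{equation}\label{eq:unif}
\W_1\leq\W_0\leq e^{(72+C_0)w(\calX)w(\calY)}\W_1 .
\end{equation}
We have arrived at our first result. Its left inequality is the one proved in \cite{Sto16}.

\begin{theorem}\label{thm:unif}
There is an absolute constant $C$ such that, for all finite sets $\calX,\calY$ of unit vectors and all $\beta>0$, $0<s\leq1$, $0<c_3<1$,
\[
\psi_*(1)\leq\psi_*(0)\leq e^{Cw(\calX)w(\calY)}\psi_*(1).
\]
\end{theorem}
\begin{proof}
Average (\ref{eq:unif}) over the weights in (\ref{eq:gumbel}).
\end{proof}

\subsection{$\beta\rightarrow\infty$}
\label{sec:betainf}

For $s=\pm1$, $c_3=c/\beta$, and $\beta\rightarrow\infty$, the function $\psi_*(t)$ becomes, respectively,
\[
\Psi_t(c)=\mE e^{c\max_{\x,\y}H_t(\x,\y)}\qquad\mbox{and}\qquad\Psi^-_t(c)=\mE e^{-c\min_\x\max_\y H_t(\x,\y)} .
\]
Our examples are random energy models \cite{Derrida81} placed in small caps. For orthonormal $\e_0,\e_1,\dots$ let
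\[
\calS(N,\delta)=\{\sqrt{1-\delta}\,\e_0+\sqrt\delta\,\e_i:1\leq i\leq N\}.
\]
Let $A_1,\dots,A_N$ be independent standard normals with maximum $M$. Put $\mu_N=\mE M$ and $\lambda_N(\sigma)=\log\mE e^{\sigma M}-\sigma^2/2$. Translation invariance and convexity of $\log\mE e^{\sigma M}$ give
\begin{equation}\label{eq:cap}
w(\calS(N,\delta))=\sqrt\delta\mu_N,\qquad\log\W(c\,\calS(N,\delta),0)=\lambda_N(c\sqrt\delta),\qquad\lambda_N'(\sigma)\geq\mu_N-\sigma\quad(\sigma\geq0).
\end{equation}
Recall also that $\mu_N\leq m_N\triangleq\sqrt{2\log N}$ and $\mu_N/m_N\rightarrow1$.

\subsubsection{$s=1$ -- the worst case gap in the Slepian max comparison}

We first check that
\begin{equation}\label{eq:frozen}
\mE\Big(\sum_{i=1}^Ne^{\vartheta A_i}\Big)^q\leq10^q\,\mE e^{q\vartheta M}\qquad\mbox{for }N\geq2,\ \vartheta\geq1.2\,m_N,\ 0<q\leq1 .
\end{equation}
Given $M=v$, the sum $\sum_ie^{\vartheta(A_i-M)}$ has mean $1+\rho(v)$, where $\rho(v)=(N-1)\mE(e^{\vartheta(A_1-v)}\,|\,A_1\leq v)$. The conditional density of $v-A_1$ is proportional to $e^{vu-u^2/2}$ on $u>0$. It follows that $\rho$ decreases and that, with $\Phi=1-\bar\Phi$,
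\[
\rho(v)\leq\frac{(N-1)\varphi(v)}{(\vartheta-v)\Phi(v)}\leq\frac{5}{m_N}\cdot\frac{(N-1)\varphi(v)}{\Phi(v)}\qquad(v\leq m_N).
\]
In particular $\rho\leq4$ on $[m_N,\infty)$. Since $\sum_iA_i$ has mean zero, $\mE[(N-1)\varphi(M)/\Phi(M)]=\mu_N\leq m_N$. Thus $\mE\rho(M)\leq9$. By conditional Jensen, the left side of (\ref{eq:frozen}) is at most $\mE[e^{q\vartheta M}(1+\rho(M))^q]$. The two factors are oppositely monotone in $M$, and (\ref{eq:frozen}) follows.

Now let $w_1\leq w_2$ and $c>0$, and set
\[
\zeta=10\max(w_2,c),\qquad\delta_k=w_k/\zeta,\qquad N_k=\lfloor e^{w_k\zeta/2}\rfloor,\qquad\calX=\calS(N_1,\delta_1),\quad\calY=\calS(N_2,\delta_2).
\]
If $w_1$ exceeds an absolute constant, then $0.9\,w_k\leq\sqrt{\delta_k}\mu_{N_k}\leq w_k$. With $\ell=0$ we have $\Psi_t(c)=e^{c^2}\W_t$ and
\[
\log\W_0=\lambda_{N_1}(c\sqrt{\delta_1})+\lambda_{N_2}(c\sqrt{\delta_2}).
\]
Up to a common summand, $H_1$ equals $\sigma_1A_i+\sigma_2A'_j+\sqrt{\delta_1\delta_2}A''_{ij}$, with independent standard normals, $\sigma_1^2=\delta_1(1-\delta_2)$, and $\sigma_2^2=\delta_2(1-\delta_1)$. Bound its maximum by the soft maximum at inverse temperature $1.3\zeta$, and average over $A''$ by Jensen's inequality. Then apply (\ref{eq:frozen}) with $q=c/(1.3\zeta)$ and $\vartheta=1.3\zeta\sigma_k\geq1.2\,m_{N_k}$. The result is
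\[
\log\W_1\leq\lambda_{N_1}(c\sigma_1)+\lambda_{N_2}(c\sigma_2)+0.65\,\frac{cw_1w_2}{\zeta}+\frac{4c}{\zeta}.
\]
By (\ref{eq:cap}),
\[
\lambda_{N_1}(c\sqrt{\delta_1})-\lambda_{N_1}(c\sigma_1)\geq\frac{c\delta_2}{2}\lp\sqrt{\delta_1}\mu_{N_1}-c\delta_1\rp\geq0.4\,\frac{cw_1w_2}{\zeta},
\]
and the same holds for the second set. Therefore
\begin{equation}\label{eq:lower}
\log\frac{\Psi_0(c)}{\Psi_1(c)}\geq(0.15\,w_1w_2-4)\frac c\zeta\geq\frac{w_1\min(w_2,c)}{100}\qquad\mbox{once }w_1w_2\geq80 .
\end{equation}

\begin{theorem}\label{thm:sharp}
There are absolute constants $w_0$ and $C$ such that, for all $w_0\leq w_1\leq w_2$ and all $c>0$,
\[
\frac{1}{100}\,w_1\min(w_2,c)\leq\sup\ \log\frac{\Psi_0(c)}{\Psi_1(c)}\leq Cw_1\min(w_2,c).
\]
The supremum is over finite sets of unit vectors, in any dimensions, with $w(\calX)\leq w_1$ and $w(\calY)\leq w_2$.
\end{theorem}
\begin{proof}
The lower bound is (\ref{eq:lower}), and (\ref{eq:unif}) gives the upper bound $Cw_1w_2$. Also $\W_0=\W(c\calX,0)\W(c\calY,0)$, while keeping a single $\x$ shows $\W_1\geq\W(c\calY,0)$. By (\ref{eq:vitale}), $cw_1$ is an upper bound as well.
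\end{proof}

In the worst case, then, flattening starts when $c$ reaches the larger of the two widths. From there on the fall of the adjusted curve decays like $1/c$.

\subsubsection{$s=-1$ -- no such law for the Gordon minmax comparison}
\label{sec:gordon}

Take $m=1$ and $\calY=\{1,-1\}$. Then $\min_\x\max_\y H_1\geq u^{(4)}$ and $\min_\x\max_\y H_0=|\u^{(2)}|+\min_\x\h^T\x$. For $c\geq1$ this gives
\begin{equation}\label{eq:gordon}
\frac{\Psi^-_0(c)}{\Psi^-_1(c)}\geq\W(c\calX,0)\,\mE e^{-c|\u^{(2)}|}\geq\frac{\W(c\calX,0)}{5c}.
\end{equation}
For $\calX=\calS(N,\mu_N^{-2})$ with $N$ large, both widths are at most one, while (\ref{eq:cap}) gives $\log\W(c\calX,0)\geq c-c^2/(2\mu_N^2)$. So no bound in terms of the widths holds uniformly in $c$.

The ratio need not stay bounded even for fixed compact sets. If $\calX$ is a cap with nonempty interior in the unit sphere of $\mR^3$, the integral in (\ref{eq:W}) shows that $\W(c\calX,0)$ is at least a constant times $c^2$. The right side of (\ref{eq:gordon}) then tends to infinity.

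\section{An asymptotically exact comparison}
\label{sec:exact}

We now fix the sets and let $c\rightarrow\infty$. The sets may be infinite and their vectors may have different norms. Vectors lie in a separable Hilbert space, and $\g^T\z$ denotes the isonormal process. A supremum over a set is taken over any countable dense subset. Its exponential moments are then increasing limits along finite subsets.

A \emph{system} on a compact metric space $T$ is a pair $(\z,p)$, where $\z$ is a continuous map into Hilbert space with $w(\z(T))<\infty$ and $p:T\rightarrow[0,\infty)$ is continuous. We put $d(\tau,\tau')=\frac12\|\z(\tau)-\z(\tau')\|^2$, $T_*=\{p=0\}$, and
\[
\W(A;c)=\mE\sup_{\tau\in A}\exp\lp c\,\g^T\z(\tau)-\tfrac{c^2}{2}\|\z(\tau)\|^2-c^2p(\tau)\rp,\qquad A\subset T .
\]
By (\ref{eq:vitale}), $\W(A;c)\rightarrow0$ for every closed $A$ that misses $T_*$. When $T_*\neq\emptyset$ we define the local width
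\[
\alpha=\sup_{\tau\in T_*}\lim_{\delta\downarrow0}w\big(\z(U(\tau,\delta))\big),
\]
where $U(\tau,\delta)$ is the open ball in $T$.

A compact set $\calX$ of finite width and largest norm one defines the system $\z(\x)=\x$, $p_X(\x)=\frac12(1-\|\x\|^2)$. With $M_\calX=\sup_\calX\g^T\x$, its functional is
\[
\W_\calX(c)=e^{-c^2/2}\,\mE e^{cM_\calX}.
\]
We denote its local width by $\alpha(\calX)$. This is half of the largest It\^o--Nisio oscillation \cite{ItoNisio68} at a point of maximal variance. It is zero if the sample paths are continuous.

\subsection{Localizing $\W$}
\label{sec:local}

Let $T_*\neq\emptyset$. For $\tau\in T_*$, translate so that $\z(\tau)=0$, apply Jensen's inequality on $U(\tau,\delta)$, and let $\delta\downarrow0$. This shows
\begin{equation}\label{eq:low}
\W(A;c)\geq e^{\alpha c}\geq 1\qquad\mbox{for every neighborhood $A$ of $T_*$ and every $c>0$.}
\end{equation}
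Given $\epsilon>0$, cover $T_*$ by finitely many, say $K$, open balls whose images have width at most $\alpha+\epsilon$. The rest of $T$ contributes $o(1)$. By (\ref{eq:vitale}),
\[
\W(T;c)\leq Ke^{(\alpha+\epsilon)c}+o(1),\qquad\W(\{p>2\epsilon/c\};c)\leq Ke^{(\alpha-\epsilon)c}+o(1).
\]
Together with (\ref{eq:low}) this gives, for every $\epsilon>0$,
\begin{equation}\label{eq:restrict}
\frac1c\log\W(T;c)\rightarrow\alpha,\qquad\W(\{p\leq2\epsilon/c\};c)\sim\W(T;c).
\end{equation}
Two further remarks will be needed.

\medskip\noindent\textbf{\emph{1) Small extra coordinates.}} Let ${\bf q}:T\rightarrow\mR^2$ be continuous with $\|{\bf q}\|\leq2p$. Appending ${\bf q}$ to $\z$ changes $\W(T;c)$ only by a factor $1+o(1)$. Indeed, it cannot decrease $\W$, by Jensen's inequality. On $\{p\leq2\epsilon/c\}$ the set of values of $c{\bf q}$ has width at most $6\epsilon$, so by independence and (\ref{eq:vitale}) the increase there is at most a factor $e^{6\epsilon}$. Now apply (\ref{eq:restrict}) to the enlarged system.

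\medskip\noindent\textbf{\emph{2) Additivity.}} Let $A,A'$ be closed, with $\z(A\cap T_*)$ and $\z(A'\cap T_*)$ disjoint. Then
\begin{equation}\label{eq:add}
\W(A;c)+\W(A';c)=\W(A\cup A';c)+o(1).
\end{equation}
The error is the expected minimum of the two suprema, which is at most the expectation of their geometric mean. By compactness, $\frac12p(\tau)+\frac12p(\tau')+\frac14d(\tau,\tau')\geq\eta>0$ on $A\times A'$. Applying (\ref{eq:vitale}) to the midpoints bounds the error by $e^{cw(\z(T))-\eta c^2}$.

\subsection{Comparing two systems}
\label{sec:two}

Let $(\z_0,p_0)$ and $(\z_1,p_1)$ be arbitrary systems on $T$ with the same nonempty set $T_*$, and let $\underline d=\min(d_0,d_1)$. Assume that, for some $L$ and all $\tau,\tau'$ in a neighborhood of $T_*$,
\begin{equation}\label{eq:hyp}
|p_0-p_1|\leq Lp_0^2,\qquad|d_0-d_1|\leq L\,\underline d\,\big(\underline d+p_0(\tau)+p_0(\tau')\big).
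\end{equation}
In this subsection $\z_t=(\sqrt{1-t}\,\z_0,\sqrt t\,\z_1)$, so that $d_t=(1-t)d_0+td_1\geq\underline d$. On a ball that shrinks to a point of $T_*$, (\ref{eq:hyp}) gives $d_t=(1+o(1))d_0$ uniformly in $t$. By the Sudakov--Fernique inequality, all the maps $\z_t$ have the same local width $\alpha$. For the same reason, given $\epsilon>0$, the $K$ balls of Section \ref{sec:local} can be chosen to work for all $t$ at once.

Let $T_c=\{p_0\leq3\epsilon/c\}$. For large $c$ this set lies in the union of the $K$ balls, satisfies (\ref{eq:hyp}), and contains $\{p_1\leq2\epsilon/c\}$. By (\ref{eq:restrict}) we may restrict both systems to $T_c$. There $c^2|p_0-p_1|\leq9L\epsilon^2$, so replacing $p_1$ by $p_0$ changes $\log\W_1$ by at most $9L\epsilon^2$.

For a finite $I\subset T_c$, let $\W_t(I)$ be the functional (\ref{eq:W}) of the family $c\z_t$ on $I$ with weights $-c^2p_0\leq0$. It is continuous in $t$ and increasing in $I$, and its supremum over $I$ is at least $e^{\alpha c}$ by (\ref{eq:low}). By compactness of $[0,1]$, all sufficiently large $I$ satisfy $\W_t(I)\geq\frac12e^{\alpha c}$ for every $t$. Thus (\ref{eq:B}) holds with
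\[
b=(\alpha+\epsilon)c,\qquad B=\epsilon c+\log(2K^2).
\]
The term $\alpha c$ has cancelled, which is why discontinuous processes can be allowed. By (\ref{eq:hyp}),
\[
\left|\frac{d\gamma}{dt}\right|=c^2|d_0-d_1|\leq L\lp\frac{\gamma^2}{c^2}+\frac{6\epsilon\gamma}{c}\rp .
\]
Let $\bar w=w(\z_0(T))+w(\z_1(T))$, so that the family $c\z_t$ has width at most $c\bar w$. From (\ref{eq:der}), and from (\ref{eq:first}) and (\ref{eq:second}) with $P$ the identity,
\[
\left|\frac{d\log\W_t(I)}{dt}\right|\leq\frac{9L\bar w}{4c}\lp\epsilon c+\log(2K^2)+3\rp+3L\bar w\epsilon .
\]
Integrate in $t$, let $I$ increase, and let $c\rightarrow\infty$. We get
\[
\limsup_{c\rightarrow\infty}\left|\log\frac{\W_0(T;c)}{\W_1(T;c)}\right|\leq6L\bar w\epsilon+9L\epsilon^2 .
\]

\begin{theorem}\label{thm:systems}
If two systems have the same nonempty set $T_*$ and satisfy (\ref{eq:hyp}) in a neighborhood of it, then they have the same local width and $\W_0(T;c)\sim\W_1(T;c)$ as $c\rightarrow\infty$.
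\end{theorem}
\begin{proof}
Let $\epsilon\downarrow0$ above.
\end{proof}

\subsection{From exponential moments to tails}
\label{sec:tails}

Let $\calX$ be compact, of finite width and largest norm one. The theorem of Lifshits \cite{Lifshits94} reads, in our notation,
\begin{equation}\label{eq:lif}
\mP(M_\calX>v)\sim e^{-\alpha(\calX)^2/2}\,\W_\calX(v)\,\bar\Phi(v),\qquad v\rightarrow\infty .
\end{equation}
We include a short proof. Let $f(u)$ be the quantile of $M_\calX$ at level $\Phi(u)$. It is nondecreasing, convex by Ehrhard's inequality \cite{Ehrhard83}, and $1$-Lipschitz by Gaussian isoperimetry \cite{LedTal91}. Also $f(u)\geq u$. So $f(u)=u+a+\chi(u)$, where $a\geq0$ and $\chi$ is convex, $1$-Lipschitz, and decreases to zero. For one-sided derivatives and $u\rightarrow\infty$ we have $u|\chi'(u)|\leq2\chi(u/2)\rightarrow0$.

With $A$ standard normal, a Gaussian shift gives $\W_\calX(c)=\mE e^{c(a+\chi(c+A))}$. On $\{A\geq-c/2\}$,
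\[
c\,|\chi(c+A)-\chi(c)|\leq c\,|\chi'(c/2)|\,|A|=o(1)|A| .
\]
On the complement, $\chi(c+A)\leq\chi(0)+(-A-c)_+$, so this event contributes at most $2e^{c(a+\chi(0))-c^2/8}$. Hence $\W_\calX(c)\sim e^{c(a+\chi(c))}$, and $a=\alpha(\calX)$ by (\ref{eq:restrict}). Finally, for $v=f(u)\rightarrow\infty$,
\[
\frac{\mP(M_\calX>v)}{\bar\Phi(v)}=\frac{\bar\Phi(u)}{\bar\Phi(v)}\sim e^{(v^2-u^2)/2}=e^{v(a+\chi(u))-(a+\chi(u))^2/2},
\]
and $v(\chi(u)-\chi(v))\rightarrow0$. This proves (\ref{eq:lif}).

\begin{corollary}\label{cor:four}
Let $\xi_0,\xi_1$ be almost surely bounded centered Gaussian processes on a countable set, with the same variance function, not identically zero. Let $\rho_k(\tau,\tau')^2=\mE(\xi_k(\tau)-\xi_k(\tau'))^2$. If, for some $L$ and all $\tau,\tau'$,
\begin{equation}\label{eq:four}
\big|\mE\xi_0(\tau)\xi_0(\tau')-\mE\xi_1(\tau)\xi_1(\tau')\big|\leq L\min\big(\rho_0(\tau,\tau'),\rho_1(\tau,\tau')\big)^4,
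\end{equation}
then $\mP(\sup\xi_0>v)\sim\mP(\sup\xi_1>v)$ as $v\rightarrow\infty$. The statement is false with any exponent smaller than $4$, even for processes of unit variance.
\end{corollary}
\begin{proof}
Normalize the supremum of the variance to one and write $\xi_k=\g^T\z_k$. Bounded Gaussian processes have finite widths \cite{LedTal91}, so the closure $T$ of $\{(\z_0(\tau),\z_1(\tau))\}$ is compact by Sudakov's minoration. With $p_0=p_1=\frac12(1-\|\z_0\|^2)$, (\ref{eq:four}) implies (\ref{eq:hyp}) on $T$. Theorem \ref{thm:systems} and (\ref{eq:lif}) give the first claim.

For the second it suffices to treat exponents $2\theta$ with $1<\theta<2$. Let $N_k$ grow rapidly, and define $\delta_k$ by $\sqrt{\delta_k}\mu_{N_k}=w_k=100^{-k}$. Index $\xi_0$ by $\{\e_0\}\cup\bigcup_k\calS(N_k,\delta_k)$, where different blocks share only the direction $\e_0$. Obtain $\xi_1$ by replacing $\delta_k$ with $\delta_k+\delta_k^\theta$.

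For distinct points of blocks $j$ and $k$ (possibly $j=k$), both squared distances are at least $\max(\delta_j,\delta_k)$. The covariance changes by $O(\max(\delta_j,\delta_k)^\theta)$. The same is true for $\e_0$, viewed as a block with $\delta=0$. So (\ref{eq:four}) holds with exponent $2\theta$. In either process, $\e_0$ together with the blocks after the $k$-th has width at most $6\sum_{j>k}w_j\leq w_k/2$. Both processes are thus bounded and have local width zero.

Take $c_k=w_k/(4\delta_k)$ and $\sigma_k=c_k\sqrt{\delta_k}=\mu_{N_k}/4$. By (\ref{eq:cap}), block $k$ contributes $e^{\lambda_{N_k}(\sigma_k)}\geq e^{7c_kw_k/8}$ to $\W_0(c_k)$. All other points contribute at most $N_1+\dots+N_{k-1}+e^{c_kw_k/2}$. This is negligible if $N_k$ grows fast enough, since $c_kw_k=\mu_{N_k}^2/4$. Using (\ref{eq:cap}) again,
\[
\log\frac{\W_1(c_k)}{\W_0(c_k)}\geq\lambda_{N_k}\Big(\sigma_k\sqrt{1+\delta_k^{\theta-1}}\Big)-\lambda_{N_k}(\sigma_k)-o(1)\geq\frac{w_k^2\,\delta_k^{\theta-2}}{24}-o(1).
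\]
This tends to infinity for rapidly growing $N_k$. By (\ref{eq:lif}), the ratio of the tails is unbounded.
\end{proof}

\subsection{$c\rightarrow\infty$ -- the lifted Slepian max comparison}
\label{sec:bilinear}

Let $\calX,\calY$ be compact, of finite width and largest norm one, and let $T=\calX\times\calY$. We treat two pairs of systems together.
\begin{itemize}
\item[(I)] The maps $\z_0$ and $\z_1$ of Section \ref{sec:unif}, both with $p=1-\|\x\|^2\|\y\|^2$. Here $\W_t(T;c)=e^{-c^2}\Psi_t(c)$.
\item[(II)] $\z_0=(\x,\y)$ with $p_0=p_X+p_Y$, and $\z_1=\x\otimes\y$ with $p_1=\frac12(1-\|\x\|^2\|\y\|^2)=p_0-2p_Xp_Y$. Here $\W_0(T;c)=\W_\calX(c)\W_\calY(c)$ and $\W_1(T;c)=\W_{\calX\otimes\calY}(c)$.
\end{itemize}
The set $\calX\otimes\calY=\{\x\otimes\y\}$ indexes the field $\y^TG\x$, whose covariance is the product of the covariances of the two factors. The second pair is what removes $u^{(4)}$ from the comparison. All widths are finite by (\ref{eq:dist}) and the Sudakov--Fernique inequality. In both pairs $T_*$ consists of the pairs of unit vectors, and $\z_0$ is injective on $T_*$.

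\subsubsection{Sets without antipodal points}
\label{sec:noanti}

Call a closed set $A\subset\calX$ \emph{one-sided} if it contains no antipodal pair of unit vectors. We claim that, for both pairs of systems and every one-sided $A$,
\begin{equation}\label{eq:onesided}
\W_1(A\times\calY;c)=\W_0(A\times\calY;c)+o\big(\W_0(T;c)\big).
\end{equation}
If $A$ has no unit vector, both functionals of $A\times\calY$ tend to zero. Otherwise we verify (\ref{eq:hyp}) on $A\times\calY$ and apply Theorem \ref{thm:systems}. We use the elementary bound
\begin{equation}\label{eq:elem}
ab\leq2\kappa\sqrt{ab}\leq\kappa(a+b)\qquad\mbox{for }0\leq a\leq2\kappa^2,\ 0\leq b\leq2 .
\end{equation}

For pair (I), compactness gives a $\kappa<1$ such that $\theta_X\leq2\kappa^2$ and $r,r'\geq\frac12$ near $T_*$. By (\ref{eq:dist}) and (\ref{eq:elem}),
\begin{equation}\label{eq:pairI}
0\leq d_0-d_t\leq(\theta_X+\theta_Y)^2,\qquad d_t\geq\tfrac14(1-t\kappa)(\theta_X+\theta_Y).
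\end{equation}
At $t=1$ this is (\ref{eq:hyp}). For $t<1$ the value $\kappa=1$ suffices, so no assumption on antipodal points is needed there.

For pair (II), append $p_X+p_Y$ to $\z_0$ and $(p_X,p_Y)$ to $\z_1$. This is permitted by the first remark of Section \ref{sec:local}, as $p_1\geq\max(p_X,p_Y)$. Write $d_X=\frac12\|\x-\x'\|^2$, $\Sigma_X=p_X(\x)+p_X(\x')$, and $\Delta_X=p_X(\x)-p_X(\x')$, and similarly for $\calY$. Since $\x^T\x'=1-\Sigma_X-d_X$,
\[
\tfrac12\|\x\otimes\y-\x'\otimes\y'\|^2=(1-\Sigma_Y)d_X+(1-\Sigma_X)d_Y-d_Xd_Y+\Delta_X\Delta_Y .
\]
The extra coordinates complete the last term to a square. For the enlarged systems,
\[
d_0=d_X+d_Y+\tfrac12(\Delta_X+\Delta_Y)^2,\qquad d_0-d_1=\Sigma_Yd_X+\Sigma_Xd_Y+d_Xd_Y\geq0 .
\]
On $A$ we have $d_X\leq2\kappa^2$ for some $\kappa<1$. Put $\Sigma=\Sigma_X+\Sigma_Y=p_0(\tau)+p_0(\tau')$. Then
\[
d_0-d_1\leq(d_X+d_Y)(d_X+d_Y+\Sigma),\qquad d_1\geq(1-\kappa-\Sigma)(d_X+d_Y).
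\]
Also $|p_0-p_1|\leq p_0^2$. So (\ref{eq:hyp}) holds near $T_*$, and (\ref{eq:onesided}) is proved.

\subsubsection{General sets}
\label{sec:anti}

The bilinear process identifies $(\x,\y)$ with $(-\x,-\y)$, and the decoupled one does not. To account for this we cut $\calX$ into two one-sided parts and a light remainder.

Choose unit vectors ${\bf v}_1,\dots,{\bf v}_k$ such that every unit vector $\x\in\calX$ has $\x^T{\bf v}_i\geq\frac34$ for some $i$. Fix a large integer $N$ and disjoint nondegenerate closed intervals $I_1,\dots,I_N\subset(0,\frac34)$. For each $i$, the layers $\calX_{ij}=\{\x\in\calX:|\x^T{\bf v}_i|\in I_j\}$ are closed and disjoint. By (\ref{eq:add}), for large $c$ there is a $j(i)$ with
\[
\W_0(\calX_{i,j(i)}\times\calY;c)\leq\frac2N\W_0(T;c).
\]
Let $\calX^\circ$ be the union of these $k$ layers. The choice depends on $c$, but there are finitely many possibilities, so the $o(1)$ terms below are uniform over them.

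For $\sigma\in\{+,0,-\}^k$, let $\calX^\sigma$ consist of those $\x\in\calX$ such that, for every $i$,
\[
\pm\x^T{\bf v}_i\geq\max I_{j(i)}\ \mbox{ if }\sigma_i=\pm,\qquad|\x^T{\bf v}_i|\leq\min I_{j(i)}\ \mbox{ if }\sigma_i=0 .
\]
These sets are closed and disjoint, and together with $\calX^\circ$ they cover $\calX$. The one with $\sigma=(0,\dots,0)$ has no unit vector. Let $\calX^\pm$ be the union of those whose first nonzero sign is $\pm$. Both $\calX^+$ and $\calX^-$ are one-sided. The remainder $\calX^\circ$ is covered by the $k$ one-sided sets $\calX^\circ\cap\{\x^T{\bf v}_i\geq\frac12\}$ and a closed set with no unit vector.

Put $\pi^\pm=\W_0(\calX^\pm\times\calY;c)/\W_0(T;c)$. Subadditivity, (\ref{eq:add}), and (\ref{eq:onesided}) give
\begin{gather}
1-\frac{2k}{N}-o(1)\leq\pi^++\pi^-\leq1+o(1),\nonumber\\
\max(\pi^+,\pi^-)-o(1)\leq\frac{\W_1(T;c)}{\W_0(T;c)}\leq\pi^++\pi^-+\frac{2k^2}{N}+o(1).\label{eq:split}
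\end{gather}
Since $N$ is arbitrary, all limit points of $\W_0(T;c)/\W_1(T;c)$ lie in $[1,2]$.

Suppose that $\calX=-\calX$ and $\calY=-\calY$. The map $(\x,\y)\mapsto(-\x,-\y)$ then exchanges $\calX^+\times\calY$ and $\calX^-\times\calY$, and it preserves $d_0$, $p_0$, $\z_1$, and $p_1$. Thus $\pi^+=\pi^-$, and $\pi^-$ can be dropped from the upper bound in (\ref{eq:split}). The ratio $\W_0(T;c)/\W_1(T;c)$ tends to $2$.

\begin{theorem}\label{thm:exact}
Let $\calX,\calY$ be compact subsets of a separable Hilbert space, each of finite Gaussian width and largest norm one. Then $\Psi_t(c)\sim\Psi_0(c)$ as $c\rightarrow\infty$ for every fixed $t<1$. Moreover, as $c\rightarrow\infty$ and $v\rightarrow\infty$, each of the three ratios
\[
\frac{\Psi_0(c)}{\Psi_1(c)},\qquad
\frac{\mP(\sup H_0>v)}{\mP(\sup H_1>v)},\qquad
e^{-\alpha(\calX)\alpha(\calY)}\,\frac{\mP(M_\calX>v)\,\mP(M_\calY>v)}{\bar\Phi(v)\,\mP(M_{\calX\otimes\calY}>v)}
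\]

1) has all its limit points in $[1,2]$;

2) tends to $1$ if one of the sets contains no antipodal pair of unit vectors;

3) tends to $2$ if $\calX=-\calX$ and $\calY=-\calY$.
\end{theorem}
\begin{proof}
The claim for $t<1$ follows from (\ref{eq:pairI}) with $\kappa=1$ and Theorem \ref{thm:systems}. Sections \ref{sec:noanti} and \ref{sec:anti} prove 1)--3) for the ratio $\W_0(T;c)/\W_1(T;c)$ of either pair of systems, after exchanging the two sets if necessary. For pair (I) this is the first ratio. Since the ratios are bounded above and below, (\ref{eq:restrict}) shows that the two systems of a pair have equal local widths. For pair (II) it gives $\alpha(\calX\otimes\calY)=\alpha(\calX)+\alpha(\calY)$. The second ratio now follows from (\ref{eq:lif}) applied to $H_0/\sqrt2$ and $H_1/\sqrt2$. The third follows from (\ref{eq:lif}) applied to $\calX$, $\calY$, and $\calX\otimes\calY$.
\end{proof}

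\noindent\textbf{\underline{\emph{Checks against closed forms}}}

\medskip
We report no simulations, but two classical cases test the constants. If both factors are Brownian motions on $[0,1]$, each tail equals $2\bar\Phi(v)$. Part 2) then gives the tail $4\bar\Phi(v)(1+o(1))$ for the Brownian sheet, which is Goodman's result \cite{Goodman76}. If $\calX$ and $\calY$ are the unit spheres of $\mR^n$ and $\mR^m$, part 3) and the $\chi$ tails give, for the largest singular value of $G$,
\[
\mP(\|G\|_{\rm op}>v)\sim\frac{\sqrt{2\pi}\,v^{n+m-3}e^{-v^2/2}}{2^{(n+m)/2-1}\,\Gamma(n/2)\,\Gamma(m/2)} .
\]
This is the leading term of the Euler characteristic approximation \cite{TTA05}.

\section{Conclusion}
\label{sec:conc}

On the Slepian side, the flattening effect seen in \cite{Sto16} is a general law. For unit vectors the lifted comparison loses at most a factor $e^{Cw(\calX)w(\calY)}$, however large the lifting parameter is, and for large widths we found the worst case order of the loss for every value of that parameter. For any fixed compact sets of finite width, the only loss that survives as $c\rightarrow\infty$ is a factor of at most two, caused by the sign symmetry of a bilinear form. This yields the product formula (\ref{eq:intro}). On the Gordon side neither statement holds.

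The upper bounds all come from the wall estimates (\ref{eq:first}) and (\ref{eq:second}), which use no bilinear structure and also give Corollary \ref{cor:four}. We have not determined the best constant in Theorem \ref{thm:unif}, the behavior for $s>1$ at finite temperature, or the rate of convergence in Theorem \ref{thm:exact}.

\end{document}
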